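# Field Size and the Parallel Learning of Arithmetic Read-Once Formulas

Claude

*Autonomous unpublished manuscript*

#### Abstract

An arithmetic read-once formula is built from constants and the four field operations, and uses no variable twice. Bshouty and Cleve interpolate such formulas in $O(\log^2 n)$ parallel steps over fields with about $3n^2$ elements, where $n$ is the number of variables. We ask how the cost grows as the field size $q$ shrinks.

With membership queries alone and $q\ge 7$, the number of queries needed is $(q/(q-1))^n$, up to a polynomial factor. Polynomially many processors and $O(\log^2 n)$ steps suffice as soon as $q=\Omega(n/\log n)$. Below this threshold, a learner with polynomially many membership queries needs $\Theta(n/(q\log n))$ equivalence queries. For division-free formulas this is also the optimal number of parallel rounds. With division, the square of this number suffices, up to logarithmic factors. Hence the class is learnable in poly-logarithmic time with polynomially many processors if and only if $q\ge n/\log^{O(1)}n$.

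## 1 Introduction

To interpolate a formula is to recover it from its values at inputs of our choice (membership queries). To learn it, we may also propose a formula and receive an input on which the proposal is wrong (equivalence queries).

For arithmetic read-once formulas (AROFs), the difficulty of both tasks depends on the size $q$ of the field. Bshouty, Hancock and Hellerstein [BHH95] interpolate AROFs in randomized polynomial time when $q\ge 2n+5$, and show that this is impossible when $q=o(n/\log n)$. Extending the division-free result of [HH91], they also learn AROFs over every field with $O(n)$ equivalence queries. A logarithmic factor is saved for small fields in [BGHM96]. The later deterministic algorithms for division-free formulas [SV14, MV18] query a large field or an extension field. Here all queries must lie in the given field.

Bshouty and Cleve [BC98] interpolate AROFs in $O(\log^2 n)$ parallel steps when $q\ge 3(n^2+3n-2)$. They contrast this with negative results for boolean formulas and for fields of size $o(n/\log n)$ (see [BC92, B97]). This suggests a quantitative question: how much parallelism does a field of size $q$ allow?

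We show that there are two different thresholds. Interpolation takes $(q/(q-1))^n$ queries up to a polynomial factor, and it can be done in $O(\log^2 n)$ steps whenever this number is polynomial. The threshold for interpolation, sequential or parallel, is therefore $n/\log n$.

For learning, allow $p\ge n^C$ processors and membership queries, where $C$ is an absolute constant, and let

$$R=\lceil n/(q\log p)\rceil .$$

We give a Las Vegas algorithm that asks $O(R)$ equivalence queries. It uses $O(R)$ rounds of queries on division-free formulas, and $O(R(R+\log n)\log n)$ rounds on all AROFs. Once $R$ exceeds a constant, every algorithm needs $\Omega(R)$ equivalence queries and $\Omega(R)$ rounds. The threshold for fast parallel learning is therefore $n/\log^{O(1)}n$. The upper bounds assume $q\ge 7$. We do not determine the exact number of rounds for formulas with division.

The second threshold qualifies the statement in the abstract of [BC98] that equivalence queries do not give poly-logarithmic time over fields of size $o(n/\log n)$. That statement holds if a counterexample may be an input on which the target is $0/0$, but then sequential polynomial-time learning is impossible too [BHH95]. In the model of the sequential algorithm, fields of size about $n/\log^2 n$ do allow fast parallel learning.

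Like the algorithms of [BHHK94, BHH95], ours enlarges a known projection of the target. The difficulty is to gain about $q\log p$ variables per phase, although a counterexample may expose only one. We cut the target into $O(R)$ pieces and show that, once one variable of a piece is known, a random walk has a reasonable chance of exposing the whole piece or many other variables. We also show that the non-collapsing assignments of [BC98] are unnecessary.

The algorithms run on a randomized oracle EREW PRAM. Field operations and uniform choices among at most $q$ alternatives have unit cost. We make no attempt to optimize $C$.

## 2 Identification with queries

The target $f$ is an AROF in some of the variables $x_1,\dots,x_n$, where $n\ge2$, over a field $\mathcal K$ with $q$ elements. A *membership query* at $u\in\mathcal K^n$ returns $f(u)\in\mathcal K\cup\{\infty,\mathrm{ERROR}\}$. Here $\infty$ stands for $1/0$ and ERROR for $0/0$. We call $u$ *valid* if $f(u)\ne\mathrm{ERROR}$.

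As in [BHH95], an *equivalence query* with hypothesis $h$ returns a valid $b$ with $f(b)\ne h(b)$, or "yes" if there is none. For division-free targets every assignment is valid, so this is the standard equivalence query. Our hypotheses are AROFs, possibly constant. The lower bounds allow arbitrary hypotheses.

A *round* is a set of queries asked simultaneously. In our algorithms with $p$ processors, each round is followed by $O(\log^2 n+\log p)$ steps of computation. *With high probability* means with probability at least $1-2^{-n}$.

Until Section 6 we assume $7\le q<3(n^2+3n-2)$, since [BC98] covers larger fields. Thus $q^{O(1)}$ possibilities can be searched with $n^{O(1)}$ processors. Logarithms written $\log$ are to base 2, and

$$\gamma=1-5/q .$$

## 3 Preliminaries

We use the representation of [BHH95]. A nonconstant AROF is a binary tree of $+$ and $\times$ gates with distinct variables at its leaves. Each edge, and the output, carries a unary gate $f_A(z)=(az+b)/(cz+d)$ with $ad\ne bc$. Unary gates permute $\mathcal K\cup\{\infty\}$.

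An AROF computes a quotient $P/Q$ of coprime multilinear polynomials, and it is ERROR exactly where both vanish. So its values depend only on the rational function it computes. Also, at a valid assignment, each variable has at most one new value that makes the assignment invalid.

A *subformula* is either $f$ or an input of a binary gate, including the unary gate on top of it. Let $\Sigma_+=\{\infty\}$ and $\Sigma_\times=\{0,\infty\}$. An input of a $\star$ gate is *singular* at an assignment if its value lies in $\Sigma_\star\cup\{\mathrm{ERROR}\}$, and is *regular* otherwise. The formula $f$ itself is regular unless it is ERROR.

**Property 1**

1. If one input of a binary gate is regular, the gate acts as a unary gate on its other input. If one input has the value $\alpha\in\Sigma_\star$, the output is $\alpha$ or ERROR.
2. A nonzero polynomial in $s$ variables, of degree at most $d<q$ in each, is nonzero on at least a fraction $(1-d/q)^s$ of $\mathcal K^s$.

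The *siblings* of a variable $x$ are the other inputs of the gates on its path to the root. We say that $x$ is *justified in* a subformula $w$ if all its siblings inside $w$ are regular. In that case $w$ is a bijective function of $x$. Otherwise, changing $x$ cannot move $w$ from one non-ERROR value to another.

Let $J(u)$ be the set of variables justified in $f$ at $u$. It can be found in one round of $nq$ queries. Moreover, $x\in J(u)$ if and only if $D_x(u)\ne0$. Here $D_x$ is the product, over the siblings $P/Q$ of $x$, of $Q$ (at a $+$ gate) or $PQ$ (at a $\times$ gate). It has degree at most 2 in each variable.

For a set $W$ of variables of $f$, the *side formulas* of $W$ are the maximal subformulas with no variable in $W$. An assignment $u$ *supports* $W$ if they are all regular at $u$. Fixing the variables outside $W$ according to $u$ then leaves an AROF $f_{W,u}$ in which every variable of $W$ appears. Every valid $u$ supports $J(u)$.

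**Lemma 1:** Let $G$ be an AROF with $s\ge1$ variables, and let $Z$ be a set of at most two values. At least a fraction $\gamma^s$ of all assignments justify every variable of $G$ and give an output outside $Z$. Given $G$, one such assignment can be found in $O(\log^2 n)$ steps with $n^{O(1)}$ processors.

**Proof:** Call a value *admissible* for a subformula if two conditions hold. First, it is regular (for $G$ itself, outside $Z$). Second, its preimage under the top unary gate is finite, and is nonzero if it is the output of a $\times$ gate.

The formula $G$ has at least $q-3$ admissible values. An admissible value at a binary gate arises from at least $q-1$ pairs of regular inputs, and either member of such a pair determines the other. At most four pairs have an inadmissible member. Choosing admissible values from the root downwards therefore gives at least $(q-5)^s$ assignments, each making every gate input regular.

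To find one, tabulate at each gate a choice of inputs for every admissible value. Then compose the tables along paths by pointer jumping. $\square$

## 4 Reconstruction without Non-Collapsing Assignments

By Property 2 of [BC98], a unary gate between two binary gates is collapsible exactly when it maps the set $\Sigma$ of the lower gate onto that of the upper gate. The two gates then have the same type and can be merged. Performing all such merges gives the *skeleton*. Any bracketing of the children of its nodes is the tree of an AROF for the same function. We write $\operatorname{lca}$ for the lowest common ancestor in the skeleton.

**Lemma 2:** Let $u$ support $W$. Suppose that for every set of at most three variables of $W$ we have an assignment that justifies them and agrees with $u$ outside $W$. Then an AROF for $f_{W,u}$ can be found in $O(1)$ rounds with $n^{O(1)}$ processors.

**Proof:** We work inside $f_{W,u}$. At an assignment that justifies $x$ and $y$, the projection onto these two variables has the form $f_A(f_B(x)\star f_C(y))$. Let $\lambda(x,y)=f_A(\Sigma_\star)$. This is the set of outputs that some value of $x$ in $\mathcal K\cup\{\infty\}$ forces, apart from ERROR. It therefore depends only on the projection, and can be found by exhaustive search.

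Fix $x$. Write $y\to z$ if, at the given assignment for $\{x,y,z\}$,

$$\lambda(x,y)\ne\lambda(x,z)=\lambda(y,z).$$

This is the triple rule for labelled trees [BD98], and it replaces the DESCENDANT test of [BC98].

In the binary tree, two of the three pairs meet at the same gate and have equal labels. The third pair meets at a lower gate. Within a skeleton node, both the collapsible unary gates and the operations with regular constants preserve $\Sigma$. So the third label equals the other two if both gates are in one node. It differs from them if the lower node is a child of the upper node, since exactly one non-collapsible gate then intervenes.

Thus $y\to z$ implies that $\operatorname{lca}(x,y)$ is strictly below $\operatorname{lca}(x,z)$, and $y\to z$ holds whenever the first is a child of the second. Every node above $x$ is $\operatorname{lca}(x,z)$ for some $z$. Hence the variables reachable from $y$ by a nonempty path are exactly those not below $\operatorname{lca}(x,y)$. A transitive closure computation now gives the skeleton, which we bracket arbitrarily.

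It remains to find the gates. For each subformula $w$ of the bracketed tree, choose a variable $x_w$ in $w$ and an assignment $a^w$ that justifies it. Let $\tilde w$ be the projection of the target onto the variables of $w$ at $a^w$. We can query $\tilde w$, and it equals $w$ followed by a unary gate. At the root it is the target, and at a leaf it is read off directly.

If $w$ has inputs $w_1,w_2$, then $\tilde w=B_w(\tilde w_1,\tilde w_2)$ for a two-variable AROF $B_w$. Fix the variables of $w_i$ other than $x_{w_i}$ according to $a^{w_i}$. Each $\tilde w_i$ is then a known unary function of $x_{w_i}$, so the $q^2$ remaining values of $\tilde w$ determine $B_w$. All the $B_w$ are found simultaneously, and their composition is the required formula. $\square$

For valid $u$, let $J^+(u)$ be the set of variables that can be justified by changing at most one variable of $J(u)$.

**Lemma 3:** The set $J^+(u)$ consists of $J(u)$ and the variables justified at $u$ in side formulas of $J(u)$. In $O(1)$ rounds with $n^{O(1)}$ processors, we can compute a valid assignment $\mathrm{GROW}(u)$ that justifies all of $J^+(u)$ and agrees with $u$ elsewhere.

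**Proof:** Changing a variable of $J(u)$ does not affect the side formulas, which gives one inclusion. Conversely, let $y$ be justified in a side formula $U$. The other input of the gate above $U$ contains some $x\in J(u)$ and is a bijective function of $x$. A value of $x$ that makes this input regular justifies $y$.

It follows that $u$ supports $J^+(u)$. Given three variables of $J^+(u)$, free the at most three variables whose changes justify them. The product of their polynomials $D$ is then a nonzero polynomial of degree at most $6<q$ in each free variable. Exhaustive search finds an assignment that justifies all three. Now apply Lemmas 2 and 1. (If $J(u)$ is empty, return $u$.) $\square$

**Definition:** A valid assignment $u$ is *$d$-open* for $W$ if

- $u$ supports $W$;
- no gate above a variable of $W$ has two singular inputs; and
- every variable of $W$ has at most $d$ singular siblings.

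**Lemma 4:** If $u$ is $d$-open for $W$, then $\lceil d\rceil$ applications of GROW give an assignment that justifies all of $W$.

**Proof:** Let $u_i$ be the result of $i$ applications. The sets $J(u_i)$ increase, and $u_i$ agrees with $u$ outside $J(u_i)$. We show that $J(u_i)$ contains every $y\in W$ with at most $i$ singular siblings at $u$. This is clear for $i=0$.

Suppose that $y$ has $i+1$ singular siblings, and let $w$ be the lowest. Since $u$ supports $W$, the subformula $w$ meets $W$. Descend from $w$, taking the singular input when there is one, and otherwise any input that meets $W$. This reaches some $x\in W$ that is justified in $w$. The input opposite $w$ is regular, so $x$ has $i$ singular siblings, and $x\in J(u_i)$.

If $y\notin J(u_i)$, its side formula with respect to $J(u_i)$ lies within the input opposite $w$. There $u_i$ agrees with $u$ and $y$ is justified. So $y\in J^+(u_i)$. $\square$

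## 5 Parallel Learning Algorithm

The algorithm keeps a valid assignment $c$ and enlarges $J(c)$. It has an integer parameter $k$, with $1\le k\le n$, and uses $n^{O(1)}e^{O(k/q)}$ processors. It can therefore repeat an experiment often enough to see an event of probability $e^{-O(k/q)}$.

We first describe the experiment, a random walk. We then prove two lemmas about what the walk exposes, and assemble the algorithm.

### 5.1 Walking among Valid Assignments

List the variables outside $J(c)$ as $y_1,\dots,y_m$. A *walk* from $c$ is a sequence $u^0=c,u^1,\dots,u^m$. Step $t$ gives $y_t$ a uniformly random *allowed* value, meaning one that keeps the assignment valid. At least $q-1$ values are allowed.

A *joint walk* from two valid assignments $c$ and $b$ gives $y_t$ the same value in both, chosen uniformly among the at least $q-2$ values allowed in both.

**Lemma 5:** A walk or joint walk can be sampled in $\lceil n/k\rceil$ rounds with $n^{O(1)}e^{O(k/q)}$ processors. The sampler succeeds with high probability, and its output on success has exactly the stated distribution. For division-free targets no queries are needed.

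**Proof:** Treat $\ell\le k$ steps at a time. Propose $\ell$ uniform values, and query, for every prefix of the proposal, all values of the next variable. Reject if a proposed value is not allowed. Otherwise accept with probability $\prod_t (q-2)/a_t$, where $a_t$ is the number of allowed values at step $t$.

Each sequence is proposed and accepted with $(1-2/q)^\ell$ times its required probability. Make $O(n)(1-2/q)^{-k}$ proposals in parallel and keep the first one accepted. $\square$

**Lemma 6:** From a counterexample $b$ to $f_{J(c),c}$, one joint walk and $O(1)$ further rounds give a valid assignment $\mathrm{REPAIR}(c,b)$ that justifies $J(c)$ and at least one more variable.

**Proof:** Some side formula of $J(c)$ has different values at $b$ and $c$. Follow the joint walk forwards from $c$ and then backwards to $b$, overwriting the variables of $J(c)$ with their values in $c$. In this sequence one variable changes at a time, and no side formula is ever ERROR.

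Let $u$ be the last point before some side formula first changes value. Then $u$ is valid and $J(u)\supseteq J(c)$. The next variable to change is justified in its side formula, so it lies in $J^+(u)$. Apply GROW to all valid points of the sequence and select a suitable result. $\square$

### 5.2 Exposing the Variables that a Walk Discovers

The following bookkeeping is used only in the analysis. Put $W_0=J(c)$ and $v^0=c$.

- Call $y_t$ *discovered* if it is justified at $v^{t-1}$ in a side formula of $W_{t-1}$. Then let $W_t=W_{t-1}\cup\{y_t\}$ and $v^t=v^{t-1}$.
- Otherwise call $y_t$ *passed*. Then let $W_t=W_{t-1}$, and obtain $v^t$ by giving $y_t$ the value chosen by the walk.

The sequence $(W_t,v^t)$ is the *trace* of the walk. The points $u^t$ and $v^t$ differ only on discovered variables. A passed variable does not change the value of its side formula. By induction, $v^t$ is valid, supports $W_t$, and justifies $W_0$.

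The allowed values of a passed variable are those that keep its side formula from being ERROR (all values, if it does not occur in $f$). They depend only on the preceding trace. Hence the probability of a walk is the product of a factor for the passed steps, which depends only on the trace, and a factor for the discovered steps. So *conditioned on the entire trace, the discovered variables still receive their values one by one, each uniformly from at least $q-1$ possibilities*. For division-free targets these values are independent and uniform.

Let $\tau$ be the time of the $k$-th discovery, or $m$ if there are fewer. The learner sees $u^\tau$, where the new values may hide variables of $W_\tau$. To control this we use a variant of the heavy path decomposition [ST83].

Let $G$ be an AROF whose variables are ordered. At each gate, the *early* input is the one whose last variable comes first. The subformulas with a given last variable form a chain, whose top is $G$ or an early input. In each chain we *guard* the top. If the chain has a gate, we also guard the member opposite its largest early input. Thus each variable is last in at most two guarded subformulas.

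**Lemma 7:** Let $G$ have $s$ variables, and let $w$ be a subformula with last variable $y$.

1. If the guarded subformulas of $w$ that do not contain $y$ are regular, then at most two values of $y$ make $w$ singular.
2. If all guarded subformulas of $w$ are regular, then, within $w$, the assignment is $(\log s)$-open for all variables of $w$.

**Proof:** The siblings of $y$ in $w$ are early inputs, and so are guarded. Hence $y$ is justified in $w$, which proves (1).

For (2), every gate has a regular early input. If a variable has a singular sibling at some gate, it enters that gate through an early input other than the chosen largest one of the chain. That input has at most half the variables of the top of the chain. This can happen at most $\log s$ times along a path. $\square$

**Lemma 8:** Conditioned on any trace, with probability at least $\gamma^k$ the point $u^\tau$ is $(2\log k+2)$-open for $W_\tau$. For division-free targets, the same holds with "2-open".

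**Proof:** Write $u=u^\tau$, $v=v^\tau$ and $S=W_\tau\setminus W_0$. Define *mobile* subformulas recursively. A leaf is mobile if its variable is in $S$. Any other subformula is mobile if one of its inputs is mobile and the other is mobile or regular at $v$. By Property 1 and induction, an immobile subformula has the same value at the valid points $u$ and $v$.

A *summit* is a mobile subformula that is $f$ or has an immobile parent. Descend from a summit through mobile subformulas, replacing each immobile input by its value, which is regular. This gives an AROF in some variables of $S$. The AROFs of the different summits partition $S$.

Guard each of these AROFs, using the order of the walk, and count its output as singular when the summit is singular in $f$. By Lemma 7(1), all guarded subformulas are regular provided that each variable in turn avoids at most four values. This has probability at least $(1-4/(q-1))^k\ge\gamma^k$. In that event:

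$(*)$ Every summit is regular, and within its AROF the assignment is $e$-open for all variables.

Here $e=\log k$. For division-free targets, Lemma 1 gives $(*)$ with $e=0$ and the same probability bound.

We show that $(*)$ makes $u$ $(2e+2)$-open for $W_\tau$. First, $u$ supports $W_\tau$ because $v$ does. Since $v$ supports $W_\tau$, every subformula that meets $S$ and lies in a side formula of $W_0$ is mobile.

Next, consider a gate above a variable of $W_\tau$.

- If both inputs are mobile, one is regular by $(*)$.
- If exactly one is mobile and the other is singular, the mobile one is a summit, so it is regular.
- If neither is mobile, the gate lies above a variable of $W_0$. One input is then regular at $v$, and hence at $u$.

Finally, we count singular siblings. For $x\in W_0$, all siblings are regular at $v$. The lowest one that is singular at $u$ is therefore mobile, and it is not a summit. So its parent is mobile, and so are all further ancestors. By $(*)$ there are at most $e$ more singular siblings, for a total of $e+1$.

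For $x\in S$, let $U$ be its side formula with respect to $W_0$. At most $e$ singular siblings lie inside $U$, and at most one lies opposite $U$. The rest are siblings of a variable of $W_0$. The total is at most $2e+2$. $\square$

### 5.3 Cutting the Target into Pieces

We partition the variables of $f$ into *pieces*, which the learner does not know. Each piece is given a family of disjoint subformulas, its *ribs*, with at most $2k$ variables in total.

Call a subformula *large* if it has more than $k$ variables. If $f$ is not large, it is a single piece and its own rib. Otherwise, each minimal large subformula is a piece and its own rib. There are fewer than $n/k$ of these, and hence fewer than $n/k$ gates with two large inputs.

The gates with exactly one large input therefore form at most $2n/k$ maximal paths. Cut these paths greedily into at most $3n/k$ *segments*, so that the small inputs of each segment have at most $2k$ variables in total.

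Consider a segment with gates $g_1,\dots,g_\ell$, listed from the bottom. Let $g_i$ have large input $L_i$ and small input $r_i$. Suppose that $L_1$ has a singular value $\alpha$ at a valid assignment. By Property 1, a singular value of $L_i$ determines the value of $L_{i+1}$. So there is an index $j(\alpha)$, depending only on $\alpha$, such that $L_1,\dots,L_{j(\alpha)}$ are singular, and either $j(\alpha)=\ell$ or $L_{j(\alpha)+1}$ is regular.

There are at most two choices of $\alpha$. Cut the list $r_1,\dots,r_\ell$ after each $j(\alpha)$. The variable sets of the resulting intervals are pieces, and each has all of $r_1,\dots,r_\ell$ as its ribs. Altogether there are at most $10n/k$ pieces.

**Lemma 9:** Let $\pi$ be a piece that meets $J(c)$. With probability at least $\gamma^{3k}$, the point $u^\tau$ of a walk from $c$ is $(3\log k+5)$-open for a superset of $J(c)$ that either contains $\pi$ or has $k$ new variables.

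**Proof:** Guard each rib of $\pi$, ordering its variables as in the walk, with those of $J(c)$ first. Let $E$ be the event that every guarded subformula whose variables are all passed ends up regular. This event depends only on the trace. By Lemma 7(1), it holds if each passed variable of a rib avoids at most four values. So $\Pr[E]\ge\gamma^{2k}$.

With probability at least $\gamma^{3k}$, both $E$ and the conclusion of Lemma 8 hold. If $k$ variables were discovered, we are done. Otherwise $\tau=m$. Put $W=W_m$, and evaluate everything at $u^m$.

We first find a supported set $W^*\supseteq W\cup\pi$. If $\pi$ is its own rib, take $W^*=W\cup\pi$, which has no new side formulas. If $\pi$ belongs to a segment, there are two cases.

- If $L_1$ meets $W$ or is regular, add the variables of all the ribs. The only possible new side formula is a regular $L_1$.
- Otherwise $L_1$ avoids $W$ and has a singular value $\alpha$. Let $r_i$ be the lowest rib that meets $W$. Then $L_i$ is a side formula of $W$, so it is regular, and $i>j(\alpha)$. Since $\pi$ meets $W$, it lies above the cut at $j(\alpha)$. Add the variables of all ribs above this cut. The only possible new side formula is $L_{j(\alpha)+1}$, which is regular.

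Now let $y\in W^*\setminus W$, and let $U$ be its side formula with respect to $W$. Its path begins inside the largest subformula of its rib that contains $y$ and avoids $W$. By $E$ and Lemma 7(2), this part has at most $\log(2k)$ singular siblings and no gate with two singular inputs.

If $U$ extends beyond the rib, the path continues through gates of the segment. Their ribs avoid $W$, so they are regular by $E$. The only possible singular sibling here is the large input at the first of these gates.

At the gate above $U$, the input $U$ is regular, and there is at most one more singular sibling. The rest of the path is shared with a variable of $W$. So no gate on the path has two singular inputs, and the number of singular siblings is at most

$$\log(2k)+1+1+(2\log k+2)=3\log k+5. \qquad\square$$

### 5.4 Learning the Formula

Let $d=\lceil3\log k\rceil+5$. For division-free targets we use $d=3$ instead.

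**Algorithm EXPLORE$(c)$**

1. In parallel, sample $O(n)\gamma^{-3k}$ independent walks from $c$.
2. In parallel, apply GROW $d$ times to every point of every walk.
3. Among $c$ and the results $c'$ with $J(c')\supseteq J(c)$, return one that justifies the most variables.

**Algorithm LEARN**

1. Ask an equivalence query with hypothesis $0$. On "yes", output $0$. Otherwise let $c$ be the counterexample.
2. Repeat the following *phase*.
   - Compute $c'=\mathrm{EXPLORE}(c)$. If $J(c')\ne J(c)$, set $c=c'$ and end the phase.
   - Otherwise construct $h=f_{J(c),c}$ by Lemma 2, and ask an equivalence query with $h$. On "yes", output $h$. On a counterexample $b$, set $c=\mathrm{REPAIR}(c,b)$.

A failed sample is discarded in EXPLORE and repeated in REPAIR. Every phase but the last enlarges $J(c)$, so there are at most $n+1$ phases. In each phase the analysis will name one event, of probability at least $\gamma^{3k}/2$ for a single walk. With high probability, each of these events occurs for some walk and no sample in REPAIR fails. We assume this below.

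The numbers of processors and queries are then at most $n^{C_0}e^{C_0k/q}$, for an absolute constant $C_0$. Given $p\ge n^C$, with $C$ sufficiently large, choose

$$k=\min\{n,\lceil q\ln p/(3C_0)\rceil\}.$$

Both numbers are now at most $p$, and $n/k=O(R)$, where $R=\lceil n/(q\log p)\rceil$.

**Theorem 10:** For $p\ge n^C$, LEARN identifies every AROF with $p$ processors, and never gives a wrong answer. With high probability it uses at most $p$ membership queries, $O(R)$ equivalence queries, and $O(R(R+\log n)\log n)$ rounds.

**Proof:** The output has been accepted by an equivalence query. If it is $P'/Q'$ and $f=P/Q$, then $PQ'-P'Q$ vanishes on $\mathcal K^n$, and so is zero by Property 1.

At the start of a phase, let $\Delta$ be the maximum of $|\pi\setminus J(c)|$ over the pieces that meet $J(c)$, or 0 if there are none. By Lemmas 9 and 4, EXPLORE gains at least $\min(k,\Delta)$ variables. An equivalence query is therefore asked only when $\Delta=0$. The variable gained by REPAIR then lies in a piece that $J(c)$ did not meet. So there are at most $10n/k+2$ equivalence queries.

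Only $O(n/k)$ phases gain at least $k$ variables or meet a new piece. To count the others, consider

$$\Psi=\sum_\pi\ln\bigl(1+|\pi\setminus J(c)|\bigr).$$

It starts at $O((n/k)\log n)$ and never increases. Each of the other phases, except the last, gains at least $\Delta\ge1$ variables, all in pieces already met. Each such variable lowers $\Psi$ by at least $1/(\Delta+1)$, so the phase lowers it by at least $1/2$.

There are thus $O(R\log n)$ phases, each of $O(R+\log n)$ rounds. $\square$

### 5.5 Division-Free Formulas

Without division, walks need no queries, and a phase takes $O(1)$ rounds. A different argument removes the remaining logarithm.

**Theorem 11:** For division-free targets, LEARN with $d=3$ has the guarantees of Theorem 10, with $O(R)$ rounds.

**Proof:** Let $A=J(c)$. Assign uniform values to the variables outside $A$, and let $X$ count the variables that are then justified in side formulas of $A$. Let $\mu$ be the largest integer $j\le k$ with $\Pr[X\ge j]\ge\gamma^{2k}/2$. We make two observations.

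*(i) EXPLORE$(c)$ gains at least $\mu$ variables.*

The endpoint of a walk is uniform outside $A$. Let $W^*$ consist of $W_\tau$ and the variables justified at $v^\tau$ in its side formulas. This set depends only on the trace.

If $X\ge\mu$ at the endpoint, then $|W^*\setminus A|\ge\mu$. Indeed, either $k$ variables were discovered, or $\tau=m$ and $W^*$ contains every variable counted by $X$. So the traces with $|W^*\setminus A|\ge\mu$ have probability at least $\gamma^{2k}/2$. If $u^\tau$ is 2-open for $W_\tau$, then it is 3-open for $W^*$. Lemmas 8 and 4 now give (i).

*(ii) Let $c'$ be a later state, and put $A'=J(c')$. If $\mu<|A'\setminus A|\le k$, then EXPLORE$(c')$ gains at least $k$ variables.*

By Lemmas 8 and 4, it is enough to show that a walk from $c'$ discovers $k$ variables with probability at least $1/2$. Suppose not. Take the endpoint of this walk and give independent uniform values to $A'\setminus A$. The result is uniform outside $A$.

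Condition on a trace with fewer than $k$ discoveries. The side formulas of $W_m$ are regular, and the fewer than $2k$ variables of $W_m\setminus A$ are still uniform. Apply Lemma 1 to the projection onto these variables of each side formula of $A$ that contains any of them. With probability at least $\gamma^{2k}$, all of them are justified in their side formulas. Hence $\Pr[X\ge|A'\setminus A|]\ge\gamma^{2k}/2$, contrary to the definition of $\mu$.

By (i), two nonfinal phases starting from $c$ gain at least $\mu+1$ variables. By (ii), three gain at least $k$. So there are $O(n/k)=O(R)$ phases. $\square$

### 5.6 Interpolation

**Theorem 12:** With membership queries alone, an AROF can be identified with high probability in either of the following ways:

1. in $O(1)$ rounds and $O(\log^2n+n/q)$ steps, with $n^{O(1)}(1-6/q)^{-n}$ processors and queries;
2. in $O(\log^2n)$ rounds, with $n^{O(1)}(1-1/q)^{-n}$ processors and queries.

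**Proof:** For (1), Property 1 applied to $D_xD_yD_z$ shows that a uniform assignment justifies three given variables of $f$ with probability at least $(1-6/q)^n$. Draw $O(n)(1-6/q)^{-n}$ assignments. With high probability they reveal the variables of $f$ and supply all the assignments required by Lemma 2.

For (2), run LEARN with $k=\lceil n/C_0\rceil$. Then $n/k=O(1)$ and $e^{C_0k/q}=O((1-1/q)^{-n})$. It remains to replace the equivalence queries. Write $f=P/Q$. The first query serves only to find a valid assignment. A uniform assignment is valid with probability at least $(1-1/q)^n$, since $P$ and $Q$ are multilinear.

Consider a later query, with $h=f_{J(c),c}$. If $J(c)$ contains all variables of $f$, then $h=f$. Otherwise choose a side formula $U$ of $J(c)$. As in Lemma 3, changing at most one variable of $J(c)$ makes $f$ a bijective function of $U$. Let $a$ be the resulting assignment to $J(c)$, and write $h(a)=\alpha/\beta$, which is not ERROR.

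Since $U$ is nonconstant, fixing $J(c)$ to $a$ in $\beta P-\alpha Q$ leaves a nonzero multilinear polynomial. Any point where it is nonzero is a counterexample. Try $O(n)(1-1/q)^{-n}$ random completions for each of the at most $nq$ candidates for $a$. If none is a counterexample, output $h$. $\square$

## 6 Lower Bounds

Part (1) below is the hidden-product argument behind the negative result of [BHH95]. Part (2) combines it with an adversary that reveals one block at a time, in the manner of [BC92, BGHM96].

**Theorem 13:** Let $q\ge2$. Suppose that a randomized algorithm makes at most $N\ge1$ queries and identifies every division-free AROF with probability at least $2/3$.

1. If it uses only membership queries, then $N\ge\frac13(1-1/q)^{-n}$.
2. In the worst case, at least $\lfloor n/s\rfloor$ of its rounds contain an equivalence query, where $s=\lceil q\ln(8nN)\rceil$.

**Proof:** Choose $a\in\mathcal K^n$ uniformly. For (1), a fixed query distinguishes $\prod_i(x_i-a_i)$ from $0$ with probability $(1-1/q)^n$. The runs on these two targets must differ with probability at least $1/3$.

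For (2), let $m=\lfloor n/s\rfloor$, and take disjoint blocks $B_1,\dots,B_m$ of $s$ variables. Put

$$P_j=\prod_{x_i\in B_j}(x_i-a_i),\qquad F_j=P_1+\dots+P_j .$$

The target is $F_m$. Let $Z_j$ be the set of assignments that are zero outside $B_1\cup\dots\cup B_j$. Order $\mathcal K^n$ so that every $Z_j$ is an initial segment. The oracle always returns the first counterexample.

Suppose that fewer than $m$ rounds contain equivalence queries, and treat the output as one more such query. Fix the algorithm's random choices. Divide a run into at most $m$ *stages*, each ending with a round that contains an equivalence query.

Consider a fictitious run, cut off at the same resource bounds. In stage $j$, its membership queries are answered according to $F_{j-1}$ and its equivalence queries according to $F_j$. The queries of stage $j$ then depend only on the constants in the first $j-1$ blocks. Each of the following events has probability at most $(1-1/q)^s\le1/(8nN)$:

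- a given $P_j$ is nonzero at the zero assignment;
- a given $P_l$ is nonzero at a given membership query of a stage $j\le l$;
- a given hypothesis of stage $j$ agrees with $F_j$ throughout $Z_j$.

For the last event, note that at most one of the $q^s$ choices of constants in $B_j$ gives agreement.

There are at most $m+Nm+N+1\le4nN$ events, so with probability at least $1/2$ none occurs. In that case $F_m=F_j$ on $Z_j$, every membership answer is correct for $F_m$, and every hypothesis of stage $j$ has its first counterexample in $Z_j$. The fictitious run is then the real run, and its output is wrong. This contradicts the success probability $2/3$. $\square$

In $n$ steps, $p$ processors ask at most $np$ queries. So for $p\ge n$, Theorem 13 gives $\Omega(R)$ rounds and $\Omega(R)$ equivalence queries once $R$ exceeds an absolute constant. This matches the number of equivalence queries in Theorem 10 and the number of rounds in Theorem 11. Combining Theorems 10, 12 and 13, and using [BC98] for large fields, we obtain both thresholds.

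**Corollary 14:** Consider $n$-variable AROFs over a field with $q=q(n)$ elements, and randomized algorithms with polynomially many processors.

1. Interpolation in poly-logarithmic time is possible if and only if $q=\Omega(n/\log n)$. In that case $O(\log^2n)$ steps suffice. Otherwise even sequential polynomial time is insufficient.
2. Learning with membership and equivalence queries in poly-logarithmic time is possible if and only if $q\ge n/\log^{O(1)}n$.
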